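# Local Mutual-Information Privacy Versus Local Differential Privacy: Near-Tight Sample Complexity of Euclidean Mean Estimation at Every Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Local mutual-information privacy (LMIP) is weaker than local differential privacy (LDP). We determine what this weakness is worth to a server that estimates a mean in the Euclidean norm. For every compact domain in $\mathbb R^d$ of diameter $D$, every accuracy $\alpha$, and privacy parameters at most $1$, we characterize the number of clients needed under context-independent LMIP and under pure LDP. The bounds match up to a constant factor in $\alpha$ and powers of $\log(2D/\alpha)$, with no loss in the dimension. The converses cover biased, fully interactive protocols, and the matching protocols are non-interactive. At scale $r$, a nat of metric entropy costs $(r/\alpha)^2$ under LMIP. Under LDP, it costs $(r/\alpha)^4$, unless it is absorbed by a subspace at a cost of $(r/\alpha)^2$ per dimension. Up to the same factors, replacing $\epsilon^2$-LMIP by $\epsilon$-LDP multiplies the number of clients by at most $\min\{d,(D/\alpha)^2\}$, and this is attained.

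## I. Introduction

Averaging is the basic operation of federated learning and federated analytics. Each client holds a vector in a known domain $K$ and randomizes it before sharing it with a server. The domain may be a ball of clipped gradients, the set of one-hot vectors, or the set of answer vectors of a workload of statistical queries. The number of clients needed depends on $K$, on the target accuracy $\alpha$, and on the privacy notion.

The standard notion is LDP [2], [3]. An alternative is to bound the capacity of the randomizer, which gives mutual-information privacy [4] and its local version, LMIP. Ngo, Östman, and Graell i Amat [1] derived conversion rules between the parameters of LMIP and LDP, and concluded that LMIP is weak. Their rules compare two guarantees of one mechanism. They leave open how the best protocols under the two notions compare.

Sharp rates are known for particular domains and models, under LDP [3], [5], [6] and under information constraints [7], [8]. Three lines of work treat LDP on a general domain:

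- Błasiok, Bun, Nikolov, and Steinke [9] give upper and lower bounds in terms of packing numbers, for sequentially interactive protocols. The bounds match at constant accuracy, but differ by a power of $1/\alpha$ in general.
- Edmonds, Nikolov, and Ullman [10] characterize non-interactive query release through factorization norms, up to factors polylogarithmic in the dimension and the accuracy.
- Nikolov and Tang [11] characterize unbiased mechanisms through an enclosing ellipsoid. When the dimension is large, biased protocols can be arbitrarily better.

In this paper, we characterize the sample complexity of Euclidean mean estimation under both LMIP and pure LDP, for privacy parameters at most $1$. The results hold on every compact domain and at every accuracy, up to a constant factor in $\alpha$ and powers of $\log(2D/\alpha)$. They allow full interaction and remain valid when there are far fewer clients than dimensions. To our knowledge, neither characterization was known. The one for LDP closes the polynomial gap in [9], and it shows that the answer involves subspaces as well as covering numbers.

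*Notation:* Information is measured in nats. The letters $c,C,C_0,\dots$ denote positive universal constants, and $c,C$ may change between occurrences. We write $B$ for the closed Euclidean unit ball and $G$ for a standard Gaussian vector. The Gaussian width of a set is $w(S)=\mathbb E\sup_{x\in S}\langle G,x\rangle$. The metric entropy $H(K,r)$ is the logarithm of the least number of translates of $rB$ that cover $K$. An $r$-net of a set is a subset within distance $r$ of each of its points. The orthogonal projections onto a subspace $F$ and onto its complement are $Q_F$ and $Q_F^\perp$.

## II. Local Privacy Notions

Let $K\subset\mathbb R^d$ be compact, with diameter $D>0$. There are $n$ clients with data $x_1,\dots,x_n\in K$. A protocol has finitely many rounds. In each round, a client determined by the past publishes a message that depends on its data, its private randomness, and the past. The transcript $\Pi$ consists of all messages and all public randomness. Clients may speak many times.

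**Definition 1 (LMIP [1]).** A mechanism $\mathsf M$ satisfies context-independent $\mu$-LMIP if $I(X;\mathsf M(X))\le\mu$ for every law of $X$ on $K$. We say that a protocol satisfies $\mu$-LMIP if $I(X_1,\dots,X_n;\Pi)\le n\mu$ for every joint law of the data.

By the chain rule, the second condition holds if each client sends one message through a $\mu$-LMIP mechanism, even an adaptively chosen one. Our converse uses only the condition on the protocol. Our construction satisfies the condition for each client.

**Definition 2 (LDP [2], [3]).** A protocol satisfies $\epsilon$-LDP if changing the data of one client changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

A protocol with output $\hat m(\Pi)$ is *$\alpha$-accurate* if $\mathbb E\|\hat m-\mathbb E_PX\|^2\le\alpha^2$ whenever the data are i.i.d. from a law $P$ on $K$. Let $n_{\rm MI}(\alpha)$ and $n_{\rm DP}(\alpha)$ be the least $n\ge0$ for which such a protocol exists under $\mu$-LMIP and $\epsilon$-LDP, respectively. Both vanish for $\alpha\ge D$. For $0<\alpha\le D$, we set
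$$L=1+\lceil\log_2(D/\alpha)\rceil .$$

## III. Relation Between the Sample Complexities

### A. LMIP

Define
$$\Phi(\alpha)=\sup_{r\ge\alpha}\Big(\frac r\alpha\Big)^2H(K,r).$$

**Theorem 1 (Sample complexity under LMIP).** For $0<\mu\le1$ and $0<\alpha\le D$,
$$c\,\Phi(C\alpha)\le\mu\, n_{\rm MI}(\alpha)\le C\Big(\sum_{j=0}^{L-1}2^j\sqrt{H(K,2^{j-1}\alpha)}\Big)^2\le CL^2\,\Phi(\alpha/2).$$
The upper bound is attained by a non-interactive protocol in which every client uses the same $\mu$-LMIP mechanism.

*Proof:* See Appendix A.

Fano's inequality alone gives the term of $\Phi$ with $r$ of order $\alpha$. The factor $(r/\alpha)^2$ at larger scales has different causes on different domains. On a ball, it comes from the small Fisher information of each message. On a high-dimensional simplex, it comes from the number of possible means. The proof treats both causes and all intermediate cases with no logarithmic loss.

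### B. LDP

For LDP, we approximate $K$ by the sum of a subspace $F$ and a finite set $S$:
$$\Psi(\alpha)=\sup_{r\ge\alpha}\ \min_{F,S:\ K\subset F+S+rB}\left\{\Big(\frac r\alpha\Big)^2\dim F+\Big(\frac r\alpha\Big)^4\ln|S|\right\}.\tag{1}$$

**Theorem 2 (Sample complexity under LDP).** For $0<\epsilon\le1$ and $0<\alpha\le D$,
$$cL^{-10}\,\Psi(8\alpha)\le\epsilon^2 n_{\rm DP}(\alpha)\le CL^5\,\Psi(\alpha/2).$$
The upper bound is attained by a non-interactive protocol.

*Proof:* See Appendix C.

Taking $F=\{0\}$ in (1) gives a chaining bound of the type in [9]. Taking $|S|=1$ gives a bound in terms of Kolmogorov widths. Theorem 2 says that combining the two, scale by scale, is essentially all that an LDP protocol can do.

### C. The Price of LDP

**Corollary 1.** If $\mu=\epsilon^2\le1$ and $0<\alpha\le D$, then
$$n_{\rm DP}(C\alpha)\le CL^5\min\{d,(D/\alpha)^2\}\;n_{\rm MI}(\alpha).$$

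*Proof:* Let $\beta=C\alpha$ be the argument of $\Phi$ in the lower bound of Theorem 1. If $D\le3\beta$, then $n_{\rm DP}(3\beta)=0$. Otherwise, $\Phi(\beta)\ge(D/3\beta)^2\ln2$. Only scales $r<D$ contribute to $\Psi(\beta)$. The choices $F=\{0\}$ and $F=\mathbb R^d$ therefore give $\Psi(\beta)\le C\min\{d,(D/\beta)^2\}\Phi(\beta)$. Apply Theorem 2 at accuracy $2\beta$. ∎

For $d\ge2$ and $\alpha\le1/4$, the two functionals take the following values, up to constants.

| Domain | $\Phi(\alpha)$ | $\Psi(\alpha)$ |
|---|---|---|
| $B$ | $d/\alpha^2$ | $d/\alpha^2$ |
| $\{e_1,\dots,e_d\}$ | $(\ln d)/\alpha^2$ | $\min\{d/\alpha^2,\ (\ln d)/\alpha^4\}$ |

The upper estimates follow from $F=\mathbb R^d$, from $S=K$, and from $H(B,r)\le d\ln(3/r)$ for $r\le1$. For the lower estimates, take $r=1/4$. On the ball, a volume comparison gives $\ln|S|\ge(d-\dim F)\ln4$. For the basis, if $\dim F\le d/32$, then at least $\max\{2,d/2\}$ vectors satisfy $\|Q_Fe_i\|\le1/4$, and these need distinct points of $S$.

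We make three remarks.

- Up to powers of $L$, the two notions cost the same on the ball, and the basis attains the bound of Corollary 1.
- Interaction has little value for this task. Any $\alpha$-accurate LDP protocol can be replaced by a non-interactive $16\alpha$-accurate one with at most $CL^{15}$ times as many clients.
- A mechanism with $(\epsilon,0)$-local information privacy [1, Def. 4] is $2\epsilon$-LDP, and an $\epsilon$-LDP mechanism has $(\epsilon,0)$-local information privacy. For $\epsilon\le1/2$ and one message per client, Theorem 2 thus covers that notion too.

## IV. The Structure of Convex Sets with Small Entropy

There are two familiar reasons for a convex hull to have small entropy at scale $\alpha$. It may have low dimension, or it may have small Gaussian width, as in Maurey's bound for the hull of few points. The converse in Theorem 2 rests on the fact that there is essentially no other reason.

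**Theorem 3 (Subspace plus small width).** Let $\Omega\subset\mathbb R^d$ be convex with diameter at most $D$. Let $\mathcal N\subset\Omega$ be an $\alpha$-net with $\ln|\mathcal N|\le T$, where $T\ge1$. Let $L\ge1$ be an integer with $2^L\ge2D/\alpha$. Then there is a subspace $F$ such that
$$\dim F\le CLT,\qquad w(Q_F^\perp\mathcal N)\le CL^2\alpha\sqrt T .$$

*Proof:* See Appendix B.

The closest results we know are the geometric lemma of Milman and Szarek [12] and the volumetric width estimate of Milman and Pisier [13]. Our proof combines an averaging argument in the spirit of Maurey and of [12] with Pisier's polynomial method for the $K$-convexity constant [14]. We arrange it so that no factor depends on $d$.

## V. Conclusions

We characterized the number of clients needed for Euclidean mean estimation under LMIP and pure LDP with parameters at most $1$, up to logarithmic factors and a constant factor in the accuracy. The advantage of LMIP comes from the entropy of the domain that no low-dimensional subspace absorbs.

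We have not optimized the logarithmic factors or addressed the computation of the subspaces and nets. Other norms, larger privacy parameters, and approximate LDP are not covered.

## Appendix

We use four standard facts. The first three can be found in [15].

**(F1)** For a finite set $U$, let $g_U(z)$ be the maximum of $0$ and the numbers $\langle z,u\rangle/\|u\|$, $u\in U\setminus\{0\}$. Then $\langle z,u\rangle\le\|u\|g_U(z)$ for $u\in U$, and the union bound gives $\mathbb E\,g_U(G)^2\le2\ln|U|+2$.

**(F2)** If the points of $S$ are more than $r$ apart, then $w(S)\ge cr\sqrt{\ln|S|}$ (Sudakov's inequality).

**(F3)** For a matrix $R$, $w(RS)\le\|R\|_{\rm op}\,w(S)$.

**(F4)** If the clients' states are independent, they remain independent given $\Pi$. Here a state consists of the data, the private randomness, and any variables used to generate the data. Indeed, given the past, each message is a function of one state.

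We also use three lemmas.

**Lemma 1.** Consider an $\alpha$-accurate protocol and a compact $S\subset K$. Suppose that $I(J;\Pi)\le T$ whenever $J$ is finitely valued and, given $J$, the data are i.i.d. from a finitely supported law on $S$. Then $\operatorname{conv}S$ has a $4\alpha$-net of at most $e^{6T}$ points. If $\operatorname{diam}S>8\alpha$, then $T\ge(\ln2)/6$.

*Proof:* Take a maximal set of $N$ points of $\operatorname{conv}S$ that are more than $4\alpha$ apart. It is a $4\alpha$-net, and each of its points is the mean of a finitely supported law on $S$. Let $J$ select one uniformly. By Markov's inequality, nearest-point decoding of $\hat m$ errs with probability at most $1/4$. For $N\ge2$, Fano's inequality gives
$$T\ge\ln N-h_{\rm b}(1/4)-\tfrac14\ln(N-1)\ge\tfrac16\ln N,$$
where $h_{\rm b}$ is the binary entropy. If $\operatorname{diam}S>8\alpha$, then $N\ge2$. ∎

The next lemma is a form of the van Trees argument [16]. Its part (a) uses the Fisher-information bound of Barnes and Özgür [7].

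**Lemma 2.** Let $\theta\sim\mathcal N(0,\tau^2I_k)$. Let $(W_i,G_i)$ be i.i.d. and independent of $\theta$, with $W_i$ finitely valued and $G_i$ standard Gaussian and independent of $W_i$. Let the data be $X_i=\xi(W_i,R_i\theta+G_i)\in K$, where $\xi$ is measurable and $R_i=R(W_i)$ is a matrix. Let $Q:\mathbb R^d\to\mathbb R^k$ be linear with norm at most $1$. Consider an $\alpha$-accurate protocol.

(a) If it satisfies $\mu$-LMIP and $R_i=I_k$, then $\mathbb E\langle Q\hat m,\theta\rangle\le\tau^2\alpha\sqrt{2n\mu}$.

(b) If it satisfies $\epsilon$-LDP with $\epsilon\le1$, and $\mathbb E R_i^{\mathsf T}R_i=I_k$, then $\mathbb E\langle Q\hat m,\theta\rangle\le2\tau^2\alpha\epsilon\sqrt n$.

*Proof:* Put $s_i=R_i^{\mathsf T}G_i$ and $m(\theta)=\mathbb E[X_1\mid\theta]$. Given the $W_i$, the centered Gaussian vector $\sum_is_i-\theta/\tau^2$ is uncorrelated with every $R_i\theta+G_i$. It is therefore conditionally independent of $\hat m$. Since the $s_i$ are centered and independent of $\theta$,
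$$\tau^{-2}\,\mathbb E\langle Q\hat m,\theta\rangle=\mathbb E\Big\langle Q(\hat m-m(\theta)),\sum_i\bar s_i\Big\rangle,\qquad\bar s_i=\mathbb E[s_i\mid\Pi,\theta].$$
By (F4), $\mathbb E\langle\bar s_i,\bar s_j\rangle=\mathbb E\langle s_i,s_j\rangle=0$ for $i\ne j$. The right-hand side is thus at most $\alpha(\sum_i\mathbb E\|\bar s_i\|^2)^{1/2}$.

For (a), a law with mean $v$ has KL divergence at least $\|v\|^2/2$ from the standard Gaussian. Hence $\sum_i\mathbb E\|\bar s_i\|^2\le2I(G_1,\dots,G_n;\Pi\mid\theta)\le2n\mu$.

For (b), the posterior of $(W_i,G_i)$ given $(\Pi,\theta)$ has density in $[e^{-\epsilon},e^\epsilon]$ with respect to the prior. For every unit vector $u$, this gives $|\langle u,\bar s_i\rangle|\le(e^\epsilon-1)\,\mathbb E|\langle u,s_i\rangle|\le2\epsilon$. ∎

For a family $\mathcal S$ of finite sets, let $\mathcal M(\mathcal S)$ be the convex hull of the matrices $\mathbb E[XG^{\mathsf T}]$, where $X$ takes values in a member of $\mathcal S$ and is coupled arbitrarily with $G$. If all members have diameter at most $D$, Bessel's inequality gives $\|M\|_{\rm F}\le D$ for $M\in\mathcal M(\mathcal S)$.

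**Lemma 3.** Suppose that for every $M\in\mathcal M(\mathcal S)$ there is an orthogonal projection $Q$ of corank at most $k$ with $\operatorname{tr}(QM)\le W$. Then there is one subspace $F$ with $\dim F\le2k$ and $w(Q_F^\perp S)\le2W$ for all $S\in\mathcal S$.

*Proof:* The set $\{A:0\preceq A\preceq I,\ \operatorname{tr}(I-A)\le k\}$ is compact and convex, and $\operatorname{tr}(AM)$ is bilinear. By the minimax theorem, some $A$ in this set satisfies $\operatorname{tr}(AM)\le W$ for all $M\in\mathcal M(\mathcal S)$. Choosing $X$ to maximize $\langle Ax,G\rangle$ over $S$ gives $w(AS)\le W$.

Let $F$ be spanned by the eigenvectors of $A$ with eigenvalue below $1/2$. Then $\dim F\le2k$ and $Q_F^\perp=RA$ with $\|R\|_{\rm op}\le2$. Apply (F3). ∎

### A. Proof of Theorem 1

*1) Achievability:* Let $r_j=2^{j-1}\alpha$ and $h_j=H(K,r_j)$ for $0\le j\le L$. Let $a_j(x)$ be the center nearest to $x$ in an optimal cover at radius $r_j$. Since $r_L\ge D$, the map $a_L$ is constant. The increment $\Delta_j=a_j-a_{j+1}$ has norm at most $3r_j$ and takes at most $e^{2h_j}$ values.

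Put $s=\sum_{j<L}r_j\sqrt{h_j}$. If $s=0$, no client is needed. Otherwise, we use multilevel sampling [17]. Independently for each $j$ with $h_j>0$, the client reveals $\Delta_j(x)$ with probability
$$p_j=\frac{\mu r_j}{2s\sqrt{h_j}}\le\frac{\mu}{2h_j}\le1 .$$
The leakage is at most $\sum_j2p_jh_j=\mu$.

The server divides each revealed increment by $p_j$ and adds $a_L$ and the constant increments. The result has conditional mean $a_0(x)$ and conditional variance at most $\sum_j9r_j^2/p_j=18s^2/\mu$. The variance of $a_0(X)$ is at most $9s^2/\ln2$. The average over $n$ clients therefore has mean squared error at most $\alpha^2/4+31s^2/(n\mu)$.

Since $s\ge r_0\sqrt{\ln2}$, an integer $n\le Cs^2/(\mu\alpha^2)$ suffices. The last inequality of the theorem follows from $4^jh_j\le\Phi(\alpha/2)$.

*2) Converse:* Consider an $\alpha$-accurate protocol and put $T=n\mu$. Let $N(\rho)$ be the largest size of a subset of $K$ whose points are more than $\rho$ apart. For a constant $C_0\ge8$ to be fixed, let
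$$\phi=\sup_{\rho\ge C_0\alpha}\rho^2\ln N(\rho)\ \ge\ (C_0\alpha)^2\,\Phi(C_0\alpha).$$
We may assume $\phi>0$. By Lemma 1, $T\ge(\ln2)/6$, and $\operatorname{conv}K$ has a $4\alpha$-net $\mathcal N$ with $\ln|\mathcal N|\le6T$.

Choose $\rho\ge C_0\alpha$ with $\rho^2\ln N(\rho)\ge\phi/2$. Then $\ln N(2\rho)\le\frac12\ln N(\rho)$. Since $N(2\rho)$ balls of radius $2\rho$ cover $K$, one of them contains a set $S\subset K$ of points more than $\rho$ apart with
$$\operatorname{diam}S\le4\rho,\qquad h:=\ln|S|\ge\phi/(4\rho^2).$$
Restrict the data to $S$ and project $\hat m$ onto $\operatorname{conv}S$. This preserves accuracy for laws on $S$.

Let $\theta$ be standard Gaussian, and let $X_i$ maximize $\langle x,\theta+G_i\rangle$ over $S$. By symmetry, $\mathbb E\langle X_1,\theta\rangle=w(S)/\sqrt2$. Put $v=\mathbb E[X_1\mid\theta]-\hat m$. Then $v\in\operatorname{conv}(S-S)$ and $\mathbb E\|v\|^2\le\alpha^2$. Lemma 2(a) and (F2) give
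$$c\rho\sqrt h\le\alpha\sqrt{2T}+\mathbb E\langle v,\theta\rangle.\tag{2}$$

We bound the last term using the net. Fix an integer $q\ge1$. Let $U_1=\mathcal N-\mathcal N$, and let $\pi$ map each point to a nearest point of $U_1$. Let $U_2$ be the set of residuals $u-\pi(u)$, where $u$ is an average of $q$ points of $S-S$. These residuals have norm at most $8\alpha$, and $\ln|U_2|\le2qh$.

Any fixed $v\in\operatorname{conv}(S-S)$ is the mean of a law on $S-S$. The average $V$ of $q$ independent samples from this law satisfies $\mathbb E\|V\|\le\|v\|+4\rho/\sqrt q$. Writing $v=\mathbb E\pi(V)+\mathbb E[V-\pi(V)]$, we get, for every $z$,
$$\langle v,z\rangle\le\big(\|v\|+4\rho/\sqrt q+8\alpha\big)g_{U_1}(z)+8\alpha\,g_{U_2}(z).$$
This inequality is deterministic, so it applies to the random pair $(v,\theta)$. By Cauchy–Schwarz and (F1), (2) becomes
$$c\rho\sqrt h\le C(\alpha+\rho/\sqrt q)\sqrt T+C\alpha\sqrt{qh},$$
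with constants independent of $C_0$.

Take $q=\lfloor(\rho/C_0\alpha)^2\rfloor\ge1$. For $C_0$ large enough, the last term is at most half the left-hand side. Since $\rho/\sqrt q\le\sqrt2C_0\alpha$, we obtain $\phi\le4\rho^2h\le C(C_0\alpha)^2T$. ∎

### B. Proof of Theorem 3

*1) Short vectors in the hull of the net:* Fix an orthogonal projection $Q$. The set $\mathcal N'=Q(\mathcal N-\mathcal N)$ is a $2\alpha$-net of the convex set $Q(\Omega-\Omega)\subset DB$. Let $\pi$ map each point to a nearest point of $\mathcal N'$. Let $U$ consist of $\mathcal N'$ and all residuals $u-\pi(u)$, where $u$ is an average of four points of $\mathcal N'$. Then $\ln|U|\le9T$. We claim that
$$\langle v,z\rangle\le(\|v\|+9L\alpha)\,g_U(z)\qquad\text{for all }v\in\operatorname{conv}\mathcal N',\ z\in\mathbb R^d.\tag{3}$$

Let $V_0\in\mathcal N'$ be random with mean $v$. Obtain $V_{i+1}$ by averaging four independent copies of $V_i$ and applying $\pi$. The standard deviations $\delta_i=(\mathbb E\|V_i-\mathbb EV_i\|^2)^{1/2}$ satisfy $\delta_0\le D$ and $\delta_{i+1}\le\delta_i/2+2\alpha$. Hence $\delta_L\le5\alpha$.

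Moreover, $v-\mathbb EV_L$ is a sum of $L$ expected residuals, and each residual has norm at most $2\alpha$. It follows that $\mathbb E\|V_L\|\le\|v\|+2L\alpha+5\alpha$ and $\langle v,z\rangle\le(\mathbb E\|V_L\|+2L\alpha)g_U(z)$. This proves (3).

*2) Isolating the linear part of a coupling:* Let $M=\mathbb E[XG^{\mathsf T}]$ with $X\in\mathcal N$. Every element of $\mathcal M(\{\mathcal N\})$ has this form, since couplings can be mixed. The function $f(z)=\mathbb E[X\mid G=z]$ takes values in $\operatorname{conv}\mathcal N$. Its Hermite expansion $f=\sum_{\ell\ge0}f_\ell$ satisfies $f_1(z)=Mz$ and $\sum_{\ell\ge1}\mathbb E\|f_\ell(G)\|^2\le D^2$. For $|t|\le1/2$, Mehler's formula gives
$$f^{(t)}(z):=\mathbb Ef\big(tz+\sqrt{1-t^2}\,G\big)=\sum_\ell t^\ell f_\ell(z),$$
and $f^{(t)}$ also takes values in $\operatorname{conv}\mathcal N$.

Bernstein's inequality states that $|p'(0)|\le2L\max_{|t|\le1/2}|p(t)|$ for polynomials of degree at most $L$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2L$, with $\int p\,d\nu=p'(0)$ for all such polynomials. Its total mass is zero. Therefore
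$$u(z):=\int f^{(t)}(z)\,d\nu(t)\in L\operatorname{conv}(\mathcal N-\mathcal N).$$
Also, $u(z)=Mz+\eta(z)$, where $\eta$ contains only Hermite degrees above $L$. Since $|\int t^\ell d\nu|\le L2^{-L}$ for $\ell>L$, we have $(\mathbb E\|\eta(G)\|^2)^{1/2}\le L\alpha$.

*3) Decay of the singular values:* Write a full singular value decomposition $M=\sum_i\sigma_iy_iz_i^{\mathsf T}$, with $\sigma_1\ge\sigma_2\ge\cdots$. Let $O=\sum_iy_iz_i^{\mathsf T}$ and $t_j=\sum_{i>j}\sigma_i$. Let $Q_j$ project onto the complement of $y_1,\dots,y_j$. Since $\eta$ is orthogonal to linear functions,
$$t_j=\mathbb E\langle Q_ju(G),OG\rangle .$$
The vector $OG$ is standard Gaussian. Apply (3) with $Q=Q_j$ and $v=Q_ju(G)/L$, followed by Cauchy–Schwarz and (F1). For some $C_1\ge1$, this gives
$$t_j\le C_1\sqrt T\,\big(\|Q_jM\|_{\rm F}+L^2\alpha\big).\tag{4}$$

Put $W=2C_1L^2\alpha\sqrt T$, and note that $\|Q_jM\|_{\rm F}^2\le\sigma_{j+1}t_j$. If $t_j>W$, then (4) yields $\sigma_{j+1}\ge t_j/(4C_1^2T)$, so that
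$$t_{j+1}\le\Big(1-\frac1{4C_1^2T}\Big)t_j .$$
By (4), $t_0\le C_1\sqrt T(D+L^2\alpha)\le e^LW$. Hence $t_j\le W$ for some $j\le\lceil4C_1^2LT\rceil$. Since $\operatorname{tr}(Q_jM)\le t_j$, Lemma 3 completes the proof. ∎

### C. Proof of Theorem 2

*1) Achievability:* We combine the halfspace randomizer of [3] with projection [18] and chaining [9].

Given $u\in B$, choose a random unit vector $V$ with mean $u$. Release $\kappa\zeta\operatorname{sign}(\langle G,V\rangle)G$, where $\kappa=\sqrt{\pi/2}\coth(\epsilon/2)\le3/\epsilon$ and $\zeta$ is an independent sign equal to $1$ with probability $e^\epsilon/(1+e^\epsilon)$. The release has mean $u$. Its density with respect to $\mathcal N(0,\kappa^2I)$ lies between $2/(1+e^\epsilon)$ and $2e^\epsilon/(1+e^\epsilon)$. It is therefore $\epsilon$-LDP. It is also sub-Gaussian with parameter $C/\epsilon$ in every direction, even when $u$ is random.

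Write $\Psi=\Psi(\alpha/2)$. If $\Psi=0$, no client is needed. Otherwise, $\Psi\ge\ln2$. For $r_j=2^{j-1}\alpha$, $0\le j\le L$, choose optimal pairs $(F_j,S_j)$ in (1). They satisfy
$$\dim F_j\le4^{-j}\Psi,\qquad\ln|S_j|\le16^{-j}\Psi .$$
Let $a_j(x)$ be a point of $F_j+S_j$ nearest to $x$. Again $a_L$ is constant, and $\Delta_j=a_j-a_{j+1}$ has norm at most $3r_j$. With $E_j=F_j+F_{j+1}$, the set $U_j=Q_{E_j}^\perp\Delta_j(K)$ has at most $|S_j||S_{j+1}|$ points.

Assign $n'$ clients to each level $j<L$, and let them randomize $\Delta_j(x)/(3r_j)$. Their rescaled average is $\mathbb E\Delta_j(X)+\eta_j$, where $\eta_j$ is centered and sub-Gaussian with parameter $Cr_j/(\epsilon\sqrt{n'})$. The server keeps the component in $E_j$ and projects the other component onto $\operatorname{conv}U_j$.

By the optimality condition for a convex projection, the squared error is at most
$$\|Q_{E_j}\eta_j\|^2+\max_{u,u'\in U_j}\langle\eta_j,u-u'\rangle .$$
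Its expectation is at most
$$\frac{Cr_j^2\dim E_j}{n'\epsilon^2}+\frac{Cr_j^2\sqrt{\ln|U_j|}}{\epsilon\sqrt{n'}}\le C\alpha^2(y+\sqrt y),\qquad y=\frac{\Psi}{n'\epsilon^2}.$$
For $n'=\lceil CL^4\Psi/\epsilon^2\rceil$, each level has root mean squared error at most $\alpha/(2L)$. Summing the levels and using $\|a_0(x)-x\|\le\alpha/2$ gives an $\alpha$-accurate protocol with $Ln'$ clients.

For the converse, fix an $\alpha$-accurate $\epsilon$-LDP protocol. We may assume $D>8\alpha$, since otherwise $\Psi(8\alpha)=0$.

*2) Two information bounds:* Restrict the data to a finite set $S\subset K$. By (F4) and Bayes' rule, the transcript has density $\prod_if_i(\omega,x_i)$ with respect to its law under i.i.d. uniform data. By LDP, $\max_xf_i(\omega,x)\le e^\epsilon\min_xf_i(\omega,x)$ almost surely. Let $\Lambda_P$ be the law of $\Pi$ under i.i.d. data from $P$, and write $Pf_i=\mathbb E_Pf_i(\omega,X)$. Then
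$$\mathrm{KL}(\Lambda_P\|\Lambda_{P'})=\sum_i\mathbb E_{\omega\sim\Lambda_P}\ln\frac{Pf_i}{P'f_i}.\tag{5}$$

The $i$th term is the divergence caused by changing only the law of client $i$. Its log-likelihood ratio lies in $[-\epsilon,\epsilon]$, so it is at most $\epsilon^2$ [4, Property 1]. Thus $I(J;\Pi)\le n\epsilon^2$ in Lemma 1, and
$$H(K,4\alpha)\le6n\epsilon^2,\qquad n\epsilon^2\ge(\ln2)/6 .\tag{6}$$

A better bound holds when $S$ is small. Let $P'$ be the empirical law of $q$ fresh samples from $P$. For fixed $\omega$, the variable $P'f_i$ has mean $Pf_i$ and variance at most $(e^\epsilon-1)^2(\min_xf_i)^2/(4q)$. A second-order expansion of the logarithm shows that the expectation of (5) over $P'$ is at most $n\epsilon^2/(2q)$. Taking $P=P_J$, we obtain
$$I(J;\Pi)\le I(P';\Pi)+I(J;\Pi\mid P')\le q\ln|S|+\frac{n\epsilon^2}{2q}.$$
This is a covering bound in the style of [19]. If $\ln|S|\le h$, the choice $q=\lceil\sqrt{n\epsilon^2/h}\,\rceil$ gives
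$$I(J;\Pi)\le h+2\sqrt{n\epsilon^2h}.\tag{7}$$

*3) Projections of low dimension:* We claim that, for every subspace $F$ and integer $j\ge0$, there is a subspace of $F$ of dimension at most $j$ within distance
$$\frac{C\alpha(\epsilon\sqrt n+\dim F)}{\sqrt{j+1}}\tag{8}$$
of every point of $Q_F(K-K)$.

Work in the span of this set, of dimension $k\le\dim F$. The case $k=0$ is trivial. As in [11], maximize $\Gamma=\operatorname{tr}\Sigma^{1/2}$ over the matrices $\Sigma=\mathbb EVV^{\mathsf T}$, where $V=Q_F(X^+-X^-)$ and $(X^+,X^-)$ is finitely supported in $K^2$. These matrices form a compact convex set.

The maximizer is nonsingular. Otherwise, mixing in a nonsingular matrix with weight $t$ would gain order $\sqrt t$ and lose order $t$. First-order optimality gives
$$v^{\mathsf T}\Sigma^{-1/2}v\le\Gamma\qquad\text{for all }v\in Q_F(K-K),$$
with equality almost surely at $v=V$. The $(j+1)$th eigenvalue of $\Sigma^{1/2}$, if there is one, is at most $\Gamma/(j+1)$. So each such $v$ is within $\Gamma/\sqrt{j+1}$ of the span of the top $j$ eigenvectors.

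To bound $\Gamma$, let $Z=\Sigma^{-1/2}V$ and $\tau^2=1/k$. Each client draws $(X^+,X^-)$ and a scalar standard Gaussian $g$. It holds $X^+$ if $\langle Z,\theta\rangle+g>0$, and $X^-$ otherwise. Gaussian regression and Jensen's inequality give
$$\mathbb E\langle X_1,\theta\rangle=\tau^2\,\mathbb E\frac{\langle V,Z\rangle}{\sqrt{2\pi(1+\tau^2\|Z\|^2)}}\ge\frac{\tau^2\Gamma}{\sqrt{4\pi}},$$
since $\langle V,Z\rangle=\Gamma$ and $\mathbb E\|Z\|^2=k$. By Lemma 2(b) with $R=Z^{\mathsf T}$, and by accuracy, the left-hand side is at most $2\tau^2\alpha\epsilon\sqrt n+\alpha\tau\sqrt k$. Hence $\Gamma\le C\alpha(\epsilon\sqrt n+k)$, which proves (8).

Take $j=0$ and $F$ a line parallel to a diameter of $K$. With (6), this gives $D/\alpha\le C\epsilon\sqrt n$. Consequently,
$$b:=n\epsilon^2+L\le Cn\epsilon^2 .$$

*4) One subspace for all small subsets:* Fix $h\in[L,b]$, and let $\mathcal S$ be the family of subsets of $K$ with at most $e^h$ points. We claim that there is a subspace $F_h$ with
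$$\dim F_h\le CL\sqrt{bh},\qquad w(Q_{F_h}^\perp S)\le CL^2\alpha(bh)^{1/4}\quad\text{for all }S\in\mathcal S.\tag{9}$$

Let $M\in\mathcal M(\mathcal S)$. Sample $4^L$ terms independently from its convex combination, and let $\hat M$ be their average. Then $\mathbb E\hat M=M$ and $\mathbb E\|\hat M-M\|_{\rm F}\le2^{-L}D\le\alpha$. Each realization of $\hat M$ equals $\mathbb E[XG^{\mathsf T}]$ for some $X$ supported on a set $S'\subset K$ with $\ln|S'|\le3h$.

By (7) and Lemma 1, $\operatorname{conv}S'$ has a $4\alpha$-net of log-cardinality at most $C\sqrt{bh}$. We can add $S'$ to this net and keep a bound of the same form. Theorem 3 then supplies a projection $Q$ of corank at most $k=CL\sqrt{bh}$ with
$$\operatorname{tr}(Q\hat M)\le w(QS')\le W:=CL^2\alpha(bh)^{1/4}.$$
Since $\|I-Q\|_{\rm F}\le\sqrt k$,
$$\operatorname{tr}(QM)\le W+\operatorname{tr}(M-\hat M)+\sqrt k\,\|M-\hat M\|_{\rm F}.$$
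The right-hand side has expectation at most $W+\alpha\sqrt k\le CW$. Some realization therefore satisfies $\operatorname{tr}(QM)\le CW$, and Lemma 3 gives (9).

*5) Conclusion:* By (9) and (F2), the set $Q_{F_h}^\perp K$ cannot contain $\lfloor e^h\rfloor$ points more than
$$\rho_h=C_2L^2\alpha\,(b/h)^{1/4}$$
apart, if $C_2$ is large enough. Hence
$$K\subset F_h+S_h+\rho_hB\quad\text{with }\ln|S_h|\le h.\tag{10}$$
Applying (9) with $h=L$ to two-point sets also gives
$$\operatorname{diam}(Q_{F_L}^\perp K)\le r_*/2,\qquad r_*:=C_3L^{9/4}\alpha b^{1/4},$$
where we take $C_3\ge C_2$, so that $r_*\ge\rho_L$.

For each $r\ge4\alpha$, we now exhibit a pair $(F,S)$ with $K\subset F+S+rB$, and bound its cost $(r/\alpha)^2\dim F+(r/\alpha)^4\ln|S|$.

- If $4\alpha\le r\le\rho_b$, take $F=\{0\}$ and the cover in (6). The cost is at most $CL^8b$.
- If $\rho_b\le r\le\rho_L$, then $r=\rho_h$ for some $h\in[L,b]$. By (9) and (10), the cost is at most $CL^8b$.
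- If $\rho_L\le r\le r_*$, use (10) with $h=L$. The cost is at most $CL^{10}b$.
- If $r\ge r_*$, apply (8) to $F_L$. Its numerator is at most $\gamma:=CL^{3/2}\alpha\sqrt b$. With $j=\lfloor4\gamma^2/r^2\rfloor$, the set $K-K$ lies within $r/2+r_*/2\le r$ of a subspace of dimension at most $j$. Take this subspace, and let $S$ be one point of $K$. The cost is at most $CL^3b$.

Thus $\Psi(8\alpha)\le CL^{10}b\le CL^{10}n\epsilon^2$. ∎

## References

[1] K.-H. Ngo, J. Östman, and A. Graell i Amat, "On local mutual-information privacy," arXiv:2405.07596, 2024.

[2] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, 2011.

[3] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Local privacy, data processing inequalities, and statistical minimax rates," arXiv:1302.3203, 2013.

[4] P. Cuff and L. Yu, "Differential privacy as a mutual information constraint," in *Proc. ACM CCS*, 2016.

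[5] R. Bassily, "Linear queries estimation with local differential privacy," arXiv:1810.02810, 2018.

[6] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," in *Proc. COLT*, 2019.

[7] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802, 2021.

[8] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, "Unified lower bounds for interactive high-dimensional estimation under information constraints," arXiv:2010.06562, 2020.

[9] J. Błasiok, M. Bun, A. Nikolov, and T. Steinke, "Towards instance-optimal private query release," in *Proc. SODA*, 2019.

[10] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," in *Proc. STOC*, 2020.

[11] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," arXiv:2301.13850, 2023.

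[12] V. D. Milman and S. J. Szarek, "A geometric lemma and duality of entropy numbers," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1745, 2000.

[13] V. D. Milman and G. Pisier, "Gaussian processes and mixed volumes," *Ann. Probab.*, 1987.

[14] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[17] M. B. Giles, "Multilevel Monte Carlo methods," *Acta Numerica*, 2015.

[18] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: the sparse and approximate cases," in *Proc. STOC*, 2013.

[19] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, 1999.
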